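# Active Diagnosis with Persistent Sensor Faults and Non-Persistent Noise: A Dichotomy over All Finite Sensor Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive estimation of a discrete state when every sensing action is read by the same $m$ sensors, each with a hidden persistent fault mode and with non-persistent noise. The number of fault configurations is exponential in $m$, and the observations are dependent given the state. We determine exactly which finite sensor models admit efficient near-optimal policies. The criterion, which we call *rigidity*, is a finite check on a single sensor. For rigid models, a polynomial-time policy attains $1+\varepsilon$ times the error of the best adaptive $T$-action policy, plus $\delta$, with a budget larger than $T$ by a factor polynomial in $1/\varepsilon$ and polylogarithmic in $1/\delta$ and the instance size. The same policy is within $\varepsilon$ of optimal for all bounded losses simultaneously. For every non-rigid model, it is NP-hard to distinguish error near 0 from error near 1, even with a polylogarithmically larger budget. All two-level sensors are rigid, whatever their faults and noise, while a sensor with three levels and two modes can be non-rigid.**

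## I. Introduction

A diagnostic system has to learn about a plant through sensors that may themselves be broken. Repeating an action averages out stochastic noise, but it does not remove a persistent fault. A fault also couples different actions, because a reading that calibrates a sensor changes the meaning of its other readings. Two actions can therefore be useless separately and decisive together. We ask for which sensors one can nevertheless plan almost optimally in polynomial time.

*Related Work.* Yong, Gao and Ozay [1] and Yong and Ozay [2] formulated budgeted active diagnosis with persistent faults, the latter adding stochastic noise. Their greedy policies enumerate the joint fault configurations, and their stated approximation factors decay exponentially in $m$. Fujii and Sakaue [3] later gave instances on which the underlying submodularity bound of [1] fails. We do not rely on these bounds.

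Algorithms for group identification [4]–[6] have ratios logarithmic or polylogarithmic in the number of objects. Here an object is a state together with a fault configuration, so the ratios are polynomial in $m$ and the inputs are exponentially large. Guarantees that avoid such an enumeration [7]–[9] assume that different tests are independent given the hypothesis, which shared faulty sensors violate.

The closest result for dependent noisy tests is the ECED algorithm [10]. It requires binary tests that are independent given an explicitly listed root cause, which here would again include the fault configuration. It is also compared with a policy that must reach a substantially smaller error. On the negative side, [11] shows that optimizing the value of information is hard in graphical models, but does not classify sensor models.

*Contributions.* We prove a dichotomy, in the spirit of Schaefer's theorem [12], for every finite library of sensor models. To our knowledge, its positive half is the first guarantee for this problem with running time polynomial in $m$ and budget overhead polylogarithmic in $m$. It needs no identifiability assumption and holds whatever the optimal error may be. For the two-level sensors of [1], [2], the policy simplifies to a one-step greedy rule.

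Three ingredients are adapted from earlier work: following a majority class through a decision tree, as in generalized binary search [13]; bounding the number of informative steps by an entropy-like potential, as in [7], [10]; and rounding sets of labels in Label Cover, as in [14]. The new ingredients are the rigidity criterion, a bound on the number of sensors on which plausible states can disagree (Lemma 1), and a search procedure that exploits this bound (Lemma 2).

## II. Motivation: Electrical Systems with Many Fault-Prone Sensors

In the aircraft electrical system of [2], an action sets the controllable contactors, and every voltage sensor then reports one of two values. A sensor may be inverted or stuck throughout the diagnosis, and its reports may also be flipped at random.

Adding sensors can only improve the best achievable diagnosis. Yet with four modes per sensor, twenty sensors already give about $10^{12}$ fault configurations. Inference remains easy, since the likelihood of a state factorizes over the sensors. We want to know whether planning also remains easy, and whether the answer changes for sensors with more than two levels.

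## III. Problem Formulation

A *sensor model* consists of:

- finite sets $\Sigma$ of input levels, $\mathcal Y$ of readings and $\mathcal Q$ of modes;
- a distribution $\theta_q(a)$ on $\mathcal Y$ for each $q\in\mathcal Q$ and $a\in\Sigma$, called a *signature*;
- a finite set $\mathcal R$ of priors on $\mathcal Q$.

All probabilities are rational. We fix a finite *library* of sensor models, each with at most $s$ levels. Constants, including those in $O(\cdot)$ and the exponent of the running time, may depend on the library.

An *instance* lists a set $\mathcal X$ of states with a prior $\mathbb P[x]$, a set $\mathcal V$ of actions, a budget $T\ge1$, and $m$ sensors from the library. For each state $x$ and sensor $i$, it gives a prior $\rho_{x,i}\in\mathcal R$ and an input map $h_{x,i}:\mathcal V\to\Sigma$. We write $N$ for the size of the instance, and assume the following.

(A1) Given $x$, the modes $q_i\sim\rho_{x,i}$ are independent and do not change over time.

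(A2) Action $v$ returns a reading $y_i\sim\theta_{q_i}(h_{x,i}(v))$ from every sensor $i$. Given the state and the modes, the readings are independent across sensors and time.

A policy chooses actions adaptively, possibly at random, and pays for every repetition. A *loss* $\ell$ assigns a number in $[0,1]$ to each pair of a state and a decision from a finite set. Let $R(\pi,\ell)$ be the expected loss of the Bayes decision after running $\pi$. Let $R_T^*(\ell)$ be its minimum over all policies with at most $T$ actions.

The instance also specifies a pseudometric $d:\mathcal X^2\to[0,1]$, which is a loss whose decisions are states. Examples are misidentification of the state, misidentification of its group, and normalized Hamming distance. Common-cause faults can be made part of the state and ignored by $d$.

Throughout, $0<\delta\le\varepsilon\le1/2$ and $\lambda\triangleq\log_2(N/\delta)$.

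**Problem 1** (Near-Optimal Noisy Active Diagnosis)**.** *Find a randomized policy $\pi$, with running time $\mathrm{poly}(N,\lambda,1/\varepsilon)$ and at most $T\cdot\mathrm{poly}(\lambda,1/\varepsilon)$ actions, such that*
$$R(\pi,d)\le(1+\varepsilon)R_T^*(d)+\delta. \tag{1}$$

## IV. Preliminaries

Let $\Lambda_\rho(a_1,\dots,a_k)$ denote the law of $(\theta_q(a_1),\dots,\theta_q(a_k))$ when $q\sim\rho$.

**Definition 1** (Rigidity)**.** *A sensor model is* rigid *if, for all $\rho,\rho'\in\mathcal R$, all $k$ and all $a,b\in\Sigma^k$,*
$$\Lambda_\rho(a_1,a_j)=\Lambda_{\rho'}(b_1,b_j)\ \ \forall j\quad\Longrightarrow\quad\Lambda_\rho(a_1,\dots,a_k)=\Lambda_{\rho'}(b_1,\dots,b_k).$$

Repeated columns $(a_j,b_j)$ may be deleted, so it suffices to check $k\le|\Sigma|^2$.

In the *ideal model*, action $v$ reveals the signatures $Z_{v,i}\triangleq\theta_{q_i}(h_{x,i}(v))$ themselves. An ideal policy can simulate a real one by generating the noise. Conversely, $O(\lambda)$ repetitions of a real action identify its signatures with high probability, since only finitely many signatures exist. Repetitions are useless in the ideal model, so there we may assume $T\le|\mathcal V|$.

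Fix an *anchor* action $v_0$, which our policy takes first. For an ideal history $\psi$, let $S\ni v_0$ be the set of actions taken and let $w$ be the posterior on $\mathcal X$. If $w(x)>0$ and $U\subseteq\mathcal V$, the *predictive law* $P_x^U$ is the law of $(Z_{v,i})_{v\in U,\,i\le m}$ given $x$ and $\psi$. It is a product over the sensors.

Every single-sensor probability, prior or predictive, has the form $\rho(E)/\rho(E')$ with $E\subseteq E'\subseteq\mathcal Q$. Let $\kappa>0$ be the smallest gap between distinct numbers of this form. Then such a probability is either zero or at least $\kappa$, and distinct predictive laws have total variation distance at least $\kappa$.

**Definition 2** (Split)**.** *A* $U$-class *is a maximal set of states with the same law $P_x^U$. For a distribution $\mu$ on the support of $w$, the* split *of $U$ is $\sigma_\mu(U)\triangleq1-\max_C\mu(C)$, where $C$ ranges over the $U$-classes.*

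**Definition 3** (Profile)**.** *The* profile *of $x$ at $(v,i)$ is $\Lambda_{\rho_{x,i}}(h_{x,i}(v_0),h_{x,i}(v))$. Sensor $i$ is* active *for $G\subseteq\mathcal X$ on $A\subseteq\mathcal V$ if two states of $G$ have different profiles at $(v,i)$ for some $v\in A$.*

Profiles do not depend on the history.

A Label Cover instance is a bipartite multigraph in which each edge accepts certain pairs of labels. Its value is the largest fraction of edges that one labeling of the vertices satisfies.

**Theorem 1** (Label Cover [15, Corollary 1.4])**.** *For every constant $c>0$, given a Label Cover instance of size $N_0$ with at most $N_0$ labels, it is NP-hard to decide whether its value is $1$ or at most $(\log N_0)^{-c}$.*

Edge weights, if present, can be rounded to multiplicities, so we take the edges to be unweighted.

## V. A Dichotomy for Noisy Bayesian Active Diagnosis

### A. Overview

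Table I summarizes the results, which are proved in the appendix.

TABLE I: Budgets with which (1) is attainable in polynomial time.

| Library | Budget | Policy |
|---|---|---|
| All models have two levels | $O(T\lambda^3/\varepsilon)$ | one-step greedy |
| All models are rigid | $O(T\lambda^6/\varepsilon^4)$ | batches found by SPLIT |
| Some model is not rigid | no bound $T\,\mathrm{poly}(\lambda,1/\varepsilon)$, unless NP $\subseteq$ BPP | none |

*1) The Policy:* Put $\alpha\triangleq\varepsilon/121$. Let $n=O(\lambda)$ be the least integer such that $\tau\triangleq2^{-n}\le\alpha\delta/(5N)$. Call a state *plausible* if $w(x)\ge\tau$. Define the concave function
$$\phi(t)\triangleq t+\frac1n\sum_{k=1}^n\frac{t}{1+2^kt},\qquad t\le\phi(t)\le2t.$$

We describe the policy in the ideal model. After taking $v_0$, it runs at most $J\triangleq2\lceil C_*\lambda^2/\alpha\rceil$ phases, where $C_*$ is the constant of Lemma 3. Each phase has three steps.

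1. Choose $\hat x\in\mathcal X$ minimizing $\sum_xd(x,\hat x)\phi(w(x))$, and put $r\triangleq\sum_xd(x,\hat x)w(x)$.
2. Put $g(x)\triangleq1+d(x,\hat x)/r$ if $r>\delta/4$, and $g\equiv1$ otherwise. Let $\mu$ be the distribution on plausible states proportional to $gw$.
3. Call SPLIT. If it returns a batch $U$, take all actions in $U$. If it returns NONE, stop.

*2) The Procedure SPLIT:* The procedure looks for a batch of at most $K$ actions with a noticeable split. With $C_0$ from Lemma 1 and a sufficiently large constant $C_1$, its parameters are
$$\begin{gathered}\omega=\lceil C_1\lambda/\alpha^2\rceil,\qquad L=\lceil C_0\lambda(1+J/\omega)/\alpha\rceil,\qquad D=\lceil8(s+1)\alpha\omega\rceil,\\ B=4sL\omega,\qquad K=\lceil3TBD/(\alpha\omega)\rceil,\qquad M=\omega K.\end{gathered}\tag{2}$$
Thus $K=O(T\lambda^3/\alpha^3)$, $K\ge\max\{T,2s+4\}$ and $3TBD\le\alpha M$.

Draw $M$ independent samples from $\mu$, counting repeated states separately. Let $G(U)$ be a largest set of samples in one $U$-class. The *rank* $\mathrm{rk}_i(U)$ is the number of distinct variables among $(Z_{v,i})_{v\in U}$, up to almost sure equality under the common predictive law of $G(U)$. Equal levels give equal signatures, so the rank is at most $s$.

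The procedure maintains a batch $U$, a set of *watched* sensors, and *charges* on the samples. A sample is *live* if it belongs to $G(U)$ and has fewer than $L$ charges. It uses the following routine, with ties broken by a fixed rule.

> WATCH($v$): While some unwatched sensor $i$ has two live samples with different profiles at $(v,i)$, mark $i$ as watched, and charge one live sample whose profile at $(v,i)$ is held by at most $M/2$ samples.

Such a sample exists because at most one profile has a majority. Start with $U=\{v_0\}$, no watched sensors and no charges, and run WATCH($v$) for every $v\in S$. Then proceed as follows.

- **(S1)** If $|G(U)|\le(1-2\alpha)M$, return $U$.
- **(S2)** If some $W\subseteq\mathcal V$ with $|W|\le s+1$ has $|G(U\cup W)|\le|G(U)|-D$, run WATCH on each action of $W$, add $W$ to $U$, and go to (S1).
- **(S3)** For each $v$, let $I_v$ consist of the sensors that a trial run of WATCH($v$) would mark, together with the watched sensors $i$ for which $\mathrm{rk}_i(U\cup\{v\})>\mathrm{rk}_i(U)$. If $|I_v|\ge B$ for some $v$, run WATCH($v$), add $v$ to $U$, and go to (S1).
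- **(S4)** Return NONE.

SPLIT takes no measurements. Step (S2) finds small informative combinations of actions. Step (S3) selects actions that calibrate many relevant sensors or reveal many new ones, even if they carry no information yet.

### B. Theoretical Analysis

*1) Rigid Models:*

**Proposition 1** (Correctness of SPLIT)**.** *Suppose that every model in the library is rigid. SPLIT runs in polynomial time and returns at most $K$ actions. With probability at least $1-\delta/4$, every call made by the policy satisfies the following: a returned batch $U$ has $\sigma_\mu(U)\ge\alpha$, and NONE is returned only if $\sigma_\mu(A)\le5\alpha$ for all $|A|\le T$.*

**Theorem 2.** *Suppose that every model in the library is rigid. Then the policy $\pi$ above, with each action repeated $O(\lambda)$ times, runs in time $\mathrm{poly}(N,\lambda,1/\varepsilon)$, takes $O(T\lambda^6/\varepsilon^4)$ actions, and satisfies*
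$$R(\pi,d)\le(1+\varepsilon)R_T^*(d)+\delta.$$
*Moreover, $R(\pi,\ell)\le R_T^*(\ell)+\varepsilon$ simultaneously for every loss $\ell$.*

In the second statement the benchmark is tailored to $\ell$, whereas $\pi$ is not told $\ell$.

*2) Non-Rigid Models:*

**Theorem 3.** *Fix a non-rigid sensor model and constants $c>0$ and $0<\gamma<1/2$. For instances that use only this model, it is NP-hard to distinguish between the following cases:*

*(i) some non-adaptive policy with $T$ actions identifies the state with error probability at most $\gamma$;*

*(ii) every adaptive policy with $T(\log N)^c$ actions has error probability at least $1-\gamma$.*

**Corollary 1** (Dichotomy)**.** *Unless NP $\subseteq$ BPP, Problem 1 is solvable for a library if and only if all of its models are rigid.*

*3) Special Cases:*

**Proposition 2.** *A sensor model is rigid in each of the following cases:*

*(i) it has two levels;*

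*(ii) the laws $\Lambda_\rho(a)$ are distinct for distinct pairs $(\rho,a)$;*

*(iii) it has a single prior, and some mode of probability greater than $1/2$ has distinct signatures at distinct levels.*

By (iii), a sensor that works more often than not is rigid whatever its faults do, provided that they are independent of the state.

**Corollary 2** (Two-Level Sensors)**.** *Suppose that all sensors have two levels. Replace SPLIT by the rule that returns an action maximizing $\sigma_\mu(\{v\})$ if this maximum is at least $\alpha/T$, and NONE otherwise. With $2\lceil C_*T\lambda^2/\alpha\rceil$ phases, both guarantees of Theorem 2 hold with $O(T\lambda^3/\varepsilon)$ actions.*

The reward $f_{\mathrm I}$ of [2] is the prior mass of the states that are incompatible with the observations. Let $f^*$ be its optimal expected value with $T$ actions.

**Corollary 3** (Eliminating States)**.** *After running the policy of Theorem 2, discard each state $x$ whose posterior is below $\sqrt\varepsilon\,\mathbb P[x]$. The true state is discarded with probability at most $\sqrt\varepsilon$, and the expected discarded prior mass is at least $f^*-2\sqrt\varepsilon$.*

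The small probability of discarding the true state is needed.

**Proposition 3.** *Consider noiseless two-level sensors that are healthy or stuck at $0$, each with probability $1/2$. For all constants $c>0$ and $0<\gamma<1/12$, it is NP-hard to distinguish $f^*\ge3/4-2\gamma$ from the case in which no policy with $T(\log N)^c$ actions has expected reward above $1/2+\gamma$.*

## VI. Illustrative Examples

The sensors of Section II have two levels. Corollary 2 therefore applies to any mixture of inversion faults, stuck-at faults and stochastic noise from a fixed library, including state-dependent fault probabilities.

Next, consider a noiseless sensor with levels $\{0,1,2\}$ whose only fault, of probability $p$, exchanges the readings $1$ and $2$. For $p\ne1/2$ it is rigid by Proposition 2(ii). For $p=1/2$, the words $(0,1,1)$ and $(0,1,2)$ violate Definition 1. Neither of the last two readings is informative alone, but their equality or inequality is decisive. Hence Theorem 3 applies, and both the number of levels in Proposition 2(i) and the threshold in Proposition 2(iii) are sharp.

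Finally, let the sensor be healthy with probability $0.9$. Otherwise, let it report a special symbol at level $0$, and persistently exchange $1$ and $2$ with probability $1/2$. This model is rigid, but after reporting the special symbol it behaves like the non-rigid sensor above. Rigidity is thus not inherited by posteriors, which is the main obstacle in proving Theorem 2. Lemma 1 overcomes it by showing that the relevant sensors are unlikely to be almost all in such a condition, however the actions were selected.

## VII. Conclusions

For independent persistent faults and non-persistent noise, a finite condition on a single sensor decides whether near-optimal active diagnosis is tractable. When it holds, exponentially many fault configurations cost only a polylogarithmic factor in the budget. When it fails, even a very weak approximation is NP-hard.

The result assumes an explicitly listed state space and a fixed library. Its constants deteriorate as a model approaches a non-rigid one, and we do not claim that the exponents in Table I are optimal.

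## Appendix

Lemmas 1–4 concern the ideal model. Histories include the policy's past random choices. We use the maximal inequality: a nonnegative supermartingale starting at $z_0$ ever reaches $z$ with probability at most $z_0/z$.

### A. Plausible States Disagree on Few Sensors

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $K\ge1$, and let any policy take $v_0$ and then at most $J$ batches of at most $K$ actions. With probability at least $1-\delta/8$, the history at the start of every phase is* sparse*, in the following sense. For every $|U|\le K$ and every set $G$ of plausible states in one $U$-class, at most $C_0\lambda(|G|+JK)$ sensors are active for $G$ on $S\cup U$.*

*Proof.* Consider a sequence of batches $\mathbf U=(U_0,\dots,U_j)$ with $U_0=\{v_0\}$. Say that sensor $i$ *fires* for $(x,x')$ along $\mathbf U$ if, for some $t\le j$, both of the following hold:

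- its signatures on $U_0,\dots,U_{t-1}$ have positive probability under both states;
- given those signatures, the laws of its signatures on $U_t$ differ under $x$ and $x'$.

This event does not depend on the outcomes of the last batch.

*Step 1: Few sensors fire for plausible pairs.* Let $\nu(x,x')$ count the sensors that have fired along the batches actually taken. By Bayes' rule, a batch $U$ multiplies $\sqrt{w(x)w(x')}$ in conditional expectation by $\sum_z\sqrt{P_x^U(z)P_{x'}^U(z)}$. This Bhattacharyya coefficient factorizes over the sensors. Each sensor whose two laws differ contributes a factor of at most $\sqrt{1-\kappa^2}\le\beta\triangleq1-\kappa^2/2$.

Hence $\sqrt{w(x)w(x')}\,\beta^{-\nu(x,x')}$ is a supermartingale starting at no more than $1$. For a suitable constant $C_2$, outside an event of probability $N^2\beta^{C_2\lambda}/\tau\le\delta/16$,
$$\nu(x,x')\le C_2\lambda\quad\text{whenever $x$ and $x'$ are both plausible.}\tag{3}$$

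*Step 2: Many active sensors fire.* Fix a sequence $\mathbf U$ with $1\le j\le J$ and batch sizes at most $K$. Also fix a set $G\subseteq\mathcal X$ and a state $x\in G$. Let $I$ be the set of sensors active for $G$ on the union of the batches. For each $i\in I$, fix $x_i\in G$ whose profile differs from that of $x$ at $(v,i)$ for some $v$ in this union.

The joint signature laws of sensor $i$ on the union then differ under $x$ and $x_i$. So, when the state is $x$, sensor $i$ fires for $(x,x_i)$ with positive probability. Otherwise, induction on the batches would make the joint laws equal. This event depends only on $q_i$, so it has probability at least $\kappa$, independently over $i\in I$.

Call $(\mathbf U,G)$ *deficient for $x$* if $|I|>C_0\lambda(|G|+JK)$ and fewer than $\kappa|I|/2$ of these events occur. By the Chernoff bound, this has probability at most $\exp(-\kappa C_0\lambda(|G|+JK)/8)$ given $x$. There are at most $J(N+1)^{JK}$ sequences, and at most $N^k$ sets $G$ of size $k$. Since $\log(J/(\delta\tau))=O(\lambda)$, a sufficiently large $C_0$, independent of $K$, gives
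$$\mathbb P[\text{some }(\mathbf U,G)\text{ is deficient for }x\mid x]\le\frac{\delta\tau}{16J}.\tag{4}$$

*Step 3: From the true state to all plausible states.* Let $E_{j,x}$ be the event that phase $j$ is reached and that the batches already taken, followed by some further batch $U$, form a deficient pair for $x$ with some $G\ni x$. This event is determined by the history at the start of phase $j$. Therefore
$$\mathbb P[E_{j,x},\ w(x)\ge\tau]\le\frac{\mathbb E[w(x)\mathbf 1_{E_{j,x}}]}{\tau}=\frac{\mathbb P[x]\,\mathbb P[E_{j,x}\mid x]}{\tau}.$$
By (4), the sum of these probabilities over $j$ and $x$ is at most $\delta/16$.

Exclude these events and the failure of (3). Suppose that $U$ and $G$ violate sparsity, and pick $x\in G$. At least $\kappa|I|/2$ sensors $i$ fire for $(x,x_i)$. None does so at the final batch $U$, because $G$ lies in one $U$-class. Thus
$$\kappa|I|/2\le\sum_{x'\in G}\nu(x,x')\le C_2\lambda|G|,$$
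which is a contradiction if $C_0\ge2C_2/\kappa$. ∎

### B. Proof of Proposition 1

We repeatedly use the following fact. If $U\subseteq U'$ and $|G(U')|>M/2$, then $G(U')\subseteq G(U)$. In that case their predictive laws agree on $U$, and $\mathrm{rk}_i(U')\ge\mathrm{rk}_i(U)$. Whenever SPLIT reaches (S3), every $W$ with $|W|\le s+1$ has $|G(U\cup W)|>|G(U)|-D>M/2$. Hence
$$G(U\cup W)\subseteq G(U),\qquad|G(U)\setminus G(U\cup W)|<D.\tag{5}$$

**Lemma 2.** *SPLIT terminates, and $|U|\le K$ throughout. If all models are rigid, the history is sparse, and SPLIT returns NONE, then $|G(A)|\ge(1-4\alpha)M$ for all $|A|\le T$.*

*Proof. Size of the batch.* Step (S2) is executed at most $2\alpha M/D+1$ times. Each watched sensor accounts for one charge, so at most $LM$ sensors are watched, and the sum of their ranks is at most $sLM$. This sum does not decrease while $|G(U)|>M/2$, and each execution of (S3) raises it by at least $B$. By (2),
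$$|U|\le1+(s+1)\Big(\frac{2\alpha M}{D}+1\Big)+\frac{sLM}{B}\le s+2+\frac K2\le K.$$

*Most samples are live.* Suppose that NONE is returned. Consider a charge on a sample of $G(U)$, made at $(v,i)$ with $v\in S\cup U$. At most $M/2$ samples share its profile there, whereas $|G(U)|>M/2$. So sensor $i$ is active on $S\cup U$ for the states represented in $G(U)$.

Distinct charges come from distinct sensors. By sparsity, the members of $G(U)$ carry at most $C_0\lambda(M+JK)\le\alpha LM$ charges in total. At most $\alpha M$ of them have $L$ charges, so at least $(1-3\alpha)M$ samples are live.

Fix $A$ with $|A|\le T$. For each $v\in A$, discard the live samples outside $G(U\cup\{v\})$ and those that cease to be live in the trial run of WATCH($v$). By (5) and $|I_v|<B$, this discards at most $T(D+B)$ samples. Call the remaining live samples *survivors*. Put $A_i\triangleq\{v\in A:i\in I_v\}$, so that $\sum_i|A_i|\le TB$.

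*Actions outside $A_i$.* We claim that all survivors have the same predictive law for sensor $i$ on $U\cup(A\setminus A_i)$.

Suppose that $i$ is unwatched. WATCH has been run on every action of $S\cup U$, and the live set only shrinks, so the survivors have equal profiles on $S\cup U$. By the trial runs, they also have equal profiles on $A\setminus A_i$. Rigidity, with $v_0$ as the first coordinate, gives equal joint signature laws on $S\cup U\cup(A\setminus A_i)$. Conditioning on the signatures observed on $S$ proves the claim.

Suppose instead that $i$ is watched, and let $v\in A\setminus A_i$. Adding $v$ does not raise the rank. So there is one $u\in U$ such that $Z_{v,i}=Z_{u,i}$ almost surely for every sample of $G(U\cup\{v\})$, and in particular for every survivor. The claim follows because the survivors share their law on $U$.

*Actions in $A_i$.* Process the pairs $(i,v)$ with $v\in A_i$ one at a time. Suppose that the current survivors share their law for sensor $i$ on a set $A'$. Under this law, there are at most $s$ actions of $A'$ such that every $Z_{u,i}$ with $u\in A'$ almost surely equals the variable of a fixed one of them. Let $W$ consist of these representatives and $v$.

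Discard the survivors outside $G(U\cup W)$, of which there are fewer than $D$ by (5). The rest share their law for sensor $i$ on $W$, and hence on $A'\cup\{v\}$.

At the end, the survivors share their law on $A$ for every sensor, so they lie in one $A$-class. At most $T(D+B)+TBD\le3TBD\le\alpha M$ live samples have been discarded. ∎

*Proof of Proposition 1.* Each step examines at most $(N+1)^{s+1}$ action sets. Predictive laws are compared sensor by sensor, and each single-sensor law has at most $|\mathcal Q|$ atoms. Together with the step counts in Lemma 2, this gives polynomial running time.

Given the history, there are at most $N(N+1)^K$ classes belonging to sets of at most $K$ actions. By Hoeffding's inequality, all of their empirical frequencies are within $\alpha$ of their $\mu$-masses, except with probability
$$2N(N+1)^Ke^{-2\alpha^2\omega K}\le\delta/(8J)$$
when $C_1$ is large. A returned batch then has split at least $\alpha$. If the history is sparse and NONE is returned, Lemma 2 and $T\le K$ give $\sigma_\mu(A)\le5\alpha$ for all $|A|\le T$. A union bound over the phases, together with Lemma 1, completes the proof. ∎

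### C. Proof of Theorem 2

**Lemma 3** (Progress)**.** *There is a constant $C_*$ such that the following holds for every $0<\alpha'\le\alpha$, however the batches are chosen. With probability at least $1-\delta/8$, fewer than $2\lceil C_*\lambda^2/\alpha'\rceil$ phases take a batch with $\sigma_\mu(U)\ge\alpha'$.*

*Proof.* Define
$$F_0\triangleq\sum_x\phi(w(x)),\qquad F_1\triangleq\min_{x'}\sum_xd(x,x')\phi(w(x)).$$
Both are concave in $w$, so both are supermartingales. Also, $1\le F_0\le2$ and $r\le F_1\le2r$.

Let $\bar P\triangleq\sum_xw(x)P_x^U$. The batch replaces $w(x)$ by $w(x)\xi_x$, where $\xi_x=P_x^U(z)/\bar P(z)$ and $z\sim\bar P$. For any random $\xi\ge0$ with mean $1$ and any $b\in[1,2]$, direct expansion and the Cauchy–Schwarz inequality give
$$\frac1{1+b}-\mathbb E\frac{\xi}{1+b\xi}=\frac{b}{(1+b)^2}\,\mathbb E\frac{(\xi-1)^2}{1+b\xi}\ge\frac{b\,(\mathbb E|\xi-1|)^2}{(1+b)^3}\ge\frac{(\mathbb E|\xi-1|)^2}{16}.\tag{6}$$

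Let $X'$ be the set of plausible states whose law $P_x^U$ has total variation distance at least $\kappa/2$ from $\bar P$. For $x\in X'$ we have $\mathbb E|\xi_x-1|\ge\kappa$, and some $k\in\{1,\dots,n\}$ has $2^kw(x)\in[1,2]$. Apply (6) to that term of $\phi$, and Jensen's inequality to the others. This gives
$$\phi(w(x))-\mathbb E\,\phi(w(x)\xi_x)\ge\frac{\kappa^2w(x)}{16n},\qquad x\in X'.\tag{7}$$

The plausible states outside $X'$ have laws at distance less than $\kappa$ from each other, so they lie in one class. Hence $\sigma_\mu(U)\ge\alpha'$ implies $\mu(X')\ge\alpha'$. The normalizing constant of $\mu$ is at least $1-N\tau\ge1/2$, so $\sum_{X'}gw\ge\alpha'/2$. Assign to the phase one of the following types, at least one of which applies:

- type 0: $w(X')\ge\alpha'/4$;
- type 1: $r>\delta/4$ and $\sum_{x\in X'}d(x,\hat x)w(x)\ge\alpha'r/4$.

By (7), a phase of type $t$ multiplies $F_t$ in conditional expectation by at most $1-\zeta$, where $\zeta\triangleq\alpha'\kappa^2/(128n)$. For $t=1$, this follows by keeping the current $\hat x$ in the minimum.

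The type is known before the batch is observed. So if $j_t$ counts the completed phases of type $t$, then $F_t(1-\zeta)^{-j_t}$ is a supermartingale starting at no more than $2$. Just before any phase of type $t$ we have $F_t>\delta/4$. Hence $j$ such phases occur with probability at most $(8/\delta)(1-\zeta)^{j-1}$. For $j=\lceil C_*\lambda^2/\alpha'\rceil$ and large $C_*$, this is at most $\delta/16$. Summing over the two types proves the lemma. ∎

**Lemma 4** (Stopping)**.** *Suppose that $\sigma_\mu(A)\le5\alpha$ for all $|A|\le T$ at a history $\psi$. Run any $T$-action policy $\pi^*$, with any decision rule, on the same state and modes, using independent noise and randomness. Let $R^*_\psi(\ell)$ be its expected loss given $\psi$, and let $R_\psi(\ell)$ be the Bayes risk of deciding from $\psi$ alone. Then*
$$R_\psi(\ell)\le R_\psi^*(\ell)+\varepsilon/11,\qquad R_\psi(d)\le(1+\varepsilon)R_\psi^*(d)+\delta/4.$$

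*Proof.* Put $\eta\triangleq11\alpha=\varepsilon/11$. We have $\sum gw\le2$. Since $g\le5/\delta$, the implausible states contribute at most $\alpha$ to this sum. Thus every $A$ with $|A|\le T$ has a class $C(A)$ with
$$\sum_{x\notin C(A)}g(x)w(x)\le\eta.\tag{8}$$
In particular, $w(C(A))>1/2$. Consequently $A\subseteq A'$ implies $C(A')\subseteq C(A)$.

Regard $\pi^*$ as an ideal policy that generates its own noise, and condition on its randomness. It becomes a decision tree. For a node $z$, let $A_z$ be the set of actions leading to it, and let $P_x(z)$ be the probability of reaching it given $x$ and $\psi$. Let $P_\circ(z)$ be the common value of $P_x(z)$ for $x\in C(A_z)$.

By the nesting of the classes, the values of $P_\circ$ at the children of a node sum to its value at that node. Hence $P_\circ$ is a distribution on the leaves. By (8),
$$\sum_xw(x)\|P_x-P_\circ\|_{\mathrm{TV}}\le\sum_zP_\circ(z)\,w(\mathcal X\setminus C(A_z))\le\eta.$$
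Drawing a leaf from $P_\circ$ requires no further measurement. Taking the decision of $\pi^*$ at that leaf proves the first inequality.

For the second, write $r_0\triangleq R_\psi(d)$, so that $r_0\le r\le F_1\le2r_0$. If $r\le\delta/4$, there is nothing to prove. Otherwise, consider a leaf $z$ with decision $x_z$, and put
$$r_z\triangleq\sum_{x\in C(A_z)}w(x)d(x,x_z).$$
Averaging the triangle inequality over $C(A_z)$ gives $d(\hat x,x_z)\le2(r+r_z)$. By (8), the states outside $C(A_z)$ have mass at most $\eta$ and contribute at most $\eta r$ to $r$. Therefore
$$r_0\le\sum_xw(x)d(x,x_z)\le r_z+\eta r+2\eta(r+r_z)\le(1+2\eta)r_z+6\eta r_0.$$
Since $\varepsilon\le1/2$, this yields $r_0\le(1+\varepsilon)r_z$. The conditional risk of $\pi^*$ is at least $\sum_zP_\circ(z)r_z$, which proves the claim. ∎

*Proof of Theorem 2.* Apply Proposition 1, and Lemma 3 with $\alpha'=\alpha$. Except with probability $3\delta/8$, the ideal policy stops at a history satisfying the hypothesis of Lemma 4. Whether this hypothesis holds is determined by the history, so we may average the conclusions of Lemma 4 with $\pi^*$ optimal.

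In the real model, repeat each action $O(\lambda)$ times and decode each sensor to the signature nearest to its empirical distribution. By Hoeffding's inequality and a union bound over at most $N^2$ pairs $(v,i)$, the real and ideal runs coincide except with probability $\delta/8$. If a decoded history is impossible, the policy stops.

All failures together have probability at most $\delta/2$, and losses are at most $1$. Hence
$$R(\pi,d)\le(1+\varepsilon)R_T^*(d)+3\delta/4,\qquad R(\pi,\ell)\le R_T^*(\ell)+\varepsilon/11+\delta/2.$$
These imply the stated bounds because $\delta\le\varepsilon$. The number of actions is $O(\lambda JK)=O(T\lambda^6/\varepsilon^4)$. ∎

### D. Proofs of Theorem 3, Corollary 1 and Proposition 3

*Proof of Theorem 3.* Take $(\rho,a)$ and $(\rho',b)$ violating Definition 1. Restrict them to a minimal set of columns that contains column $1$ and on which the two laws differ, and renumber these columns $1,\dots,k$, keeping column $1$ first. Then $k\ge3$, and the laws agree whenever column $k-1$ or column $k$ is deleted.

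*Construction.* Take a Label Cover instance of size $N_0$ with edge set $E$, whose value is $1$ or at most $(\log N_0)^{-2c-1}$. By duplicating edges, assume that $|E|\ge2/\gamma$. Each edge has a left *slot* and a right slot, which serve as copies of its endpoints.

- **Actions.** There is one action for each pair of a slot and a label, and there are $k-2$ background actions.
- **States.** A state is a triple $(e,e',e'')$ of edges in which $e'$ shares the left endpoint of $e$ and $e''$ shares its right endpoint. The prior draws $e$ uniformly, and then $e'$ and $e''$ uniformly and independently. The slots of this state are the left slot of $e'$ and the right slot of $e''$.
- **Sensors.** For each state $x=(e,e',e'')$ and each label pair $(l',l'')$ accepted by $e$, there are $t=O(\log(|\mathcal X|/\gamma))$ identical sensors *owned* by $x$.

Each such sensor assigns a column to every action. The left slot of $x$ with label $l'$ gets column $k-1$, and the right slot of $x$ with label $l''$ gets column $k$. We call these its two special actions. Background action $j$ gets column $j$, and all other actions get column $1$. The sensor uses prior $\rho'$ and levels $b$ in its owner's state, and prior $\rho$ and levels $a$ in every other state.

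Put $T=r_*(2|E|+k-2)$ for a constant $r_*$ chosen below. Then $N$ is polynomial in $N_0$. The marginals of $e'$ and $e''$ are uniform, so the states using any one slot have total prior mass $1/|E|$.

*Value $1$.* Take each background action, and each slot with the satisfying label of its vertex, $r_*$ times. For every state $x$, some $t$ identical sensors owned by $x$ now see all $k$ columns.

Signatures can be decoded with vanishing error as $r_*$ grows. So for a large constant $r_*$, the block of $r_*k$ readings of such a sensor has one of two distinct fixed laws, according to whether the state is $x$. The $t$ independent copies decide this with error at most $\gamma/|\mathcal X|$. A union bound gives (i).

*Small value.* Put $H\triangleq r_*k(\log N)^c$, and let $A$ be any set of at most $H|E|$ actions. Say that $A$ *exposes* $x$ if it contains both special actions of some sensor owned by $x$.

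At most $\gamma|E|/4$ slots have more than $4H/\gamma$ labels in $A$, and the states using them have mass at most $\gamma/4$. Label each vertex by choosing one of its slots uniformly, and then one of that slot's labels in $A$ uniformly (arbitrarily if there is none). A uniform edge, together with the two slots chosen for its endpoints, is distributed according to the prior. Hence the Label Cover value is at least
$$\big(\mathbb P[A\text{ exposes }x]-\gamma/4\big)\,(\gamma/4H)^2.$$
For large $N_0$, the exposed mass is therefore at most $\gamma/2$.

Consider any policy with $T(\log N)^c\le H|E|$ actions, and fix its randomness. Let $P_0$ be the law of its record when every sensor uses $(\rho,a)$. Suppose that the actions in a record do not expose $x$. Then each sensor owned by $x$ misses column $k-1$ or column $k$, so the record has the same probability under $x$ as under $P_0$.

For each record, the states that are neither exposed nor output have mass at least $1-\gamma/2-1/|E|\ge1-\gamma$. Summing over the records with weights $P_0$ gives (ii). ∎

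*Proof of Corollary 1.* Theorem 2 gives one direction. For the other, take $\varepsilon=\delta=\gamma=1/10$, and let $d$ be the misidentification loss. A solution of Problem 1 has error at most $0.21$ in case (i) of Theorem 3 and, for a suitable $c$, at least $0.9$ in case (ii). The instance can be simulated, and the Bayes decision computed, in polynomial time. Estimating the error by simulation would therefore give NP $\subseteq$ BPP. ∎

*Proof of Proposition 3.* Use the construction above with $k=3$, $a=(0,1,0)$ and $b=(0,1,1)$. Halve the prior, and add a state $x_0$ of mass $1/2$ that owns no sensor.

Suppose that the value is $1$. With probability at least $1-\gamma$, every $x\ne x_0$ owns a healthy sensor that sees all three columns. If $x$ is true, this sensor reads $1$ in column $3$, which eliminates all other states. If $x_0$ is true, it reads $(1,0)$ in columns $2$ and $3$, which eliminates $x$. Hence $f^*\ge1-\sum_x\mathbb P[x]^2-\gamma\ge3/4-2\gamma$.

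Suppose that the value is small and $x_0$ is true. Every unexposed state $x$ remains compatible. Indeed, each sensor owned by $x$ either misses column $3$, and so has the same inputs under $x$ and $x_0$, or misses column $2$ and reads only zeros, which a stuck sensor explains. The expected reward is therefore at most $1/2+\gamma$. ∎

### E. Proofs of Proposition 2 and Corollaries 2–3

*Proof of Proposition 2.* (i) Assume the premise of Definition 1. If the common law of coordinates $1$ and $j$ is supported on the diagonal, then coordinate $j$ almost surely equals coordinate $1$ in both vectors. For every other $j$ we have $a_j\ne a_1$ and $b_j\ne b_1$. With two levels, all such coordinates coincide within each vector. Both vectors are thus the same function of equally distributed pairs.

(ii) The premise forces $\rho=\rho'$ and $a=b$.

(iii) Each $\Lambda_\rho(a)$ has an atom of mass greater than $1/2$, and these atoms are distinct for distinct $a$. So (ii) applies. ∎

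*Proof of Corollary 2.* Given $x$ and a history containing $v_0$, one of the two signatures of each sensor is known. All non-constant variables $Z_{v,i}$ of sensor $i$ therefore coincide, and their marginal laws determine their joint law. Thus the $A$-classes are the nonempty intersections of $\{v\}$-classes over $v\in A$, and
$$\sigma_\mu(A)\le\sum_{v\in A}\sigma_\mu(\{v\}).$$
So NONE implies the hypothesis of Lemma 4. Apply Lemma 3 with $\alpha'=\alpha/T$, and conclude as in the proof of Theorem 2. ∎

*Proof of Corollary 3.* For decisions $C\subseteq\mathcal X$, consider the loss
$$\ell(x,C)=\frac{\sqrt\varepsilon\,\mathbb P[C]+\mathbf 1\{x\notin C\}}{1+\sqrt\varepsilon}.$$
The retained set is a Bayes decision for $\ell$. The optimal policy for $f_{\mathrm I}$, reporting its compatible set, has risk $\sqrt\varepsilon(1-f^*)/(1+\sqrt\varepsilon)$. By Theorem 2, the retained set therefore satisfies $\mathbb E\,\mathbb P[C]\le1-f^*+2\sqrt\varepsilon$. Finally, the discarded states always have total posterior mass at most $\sqrt\varepsilon$. ∎
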